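# A Tight Prophet Inequality from Samples for Demand Response with Quadratic Loss and Known Acceptance Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributor company asks consumers to reduce their load over several time slots. Its loss is the squared distance between the total reduction and the shortage, plus the consumers' costs. Costs are private and are drawn independently from unknown, non-identical distributions. Each selected consumer delivers independently, with an acceptance rate of at most $p<1$. The distributor has $m$ samples per consumer and competes with the globally optimal selection made with knowledge of all current costs.

For known acceptance rates, we prove that the best competitive ratio of an online mechanism is exactly $(1+p/m)/(1-p)$, for every $m\ge1$. The upper bound holds for any number of consumers and slots, and is attained in polynomial time by simultaneous offers. These offers are posted prices when each consumer has a single public reduction profile. With unboundedly many slots, beating the limit $1/(1-p)$ by any constant is NP-hard even with perfect information. For unknown acceptance rates and $m$ complete records of what each consumer could have delivered, the best ratio lies between $(1+1/m)/(1-p)$ and $(1+(2-p)/m)/(1-p)$.

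## Introduction

In a *demand response program*, a distributor that is short of electricity pays consumers to use less. The distributor does not know a consumer's cost per unit reduction (CPR). Moreover, a consumer who agrees to reduce manages to do so only with some probability, called its acceptance rate (AR).

Jain and Gujar (2020) combine these features with a quadratic penalty for missing the shortage. Their expected loss is non-monotone and supermodular. Since such functions cannot be approximately minimized in general, they compute a local optimum, elicit CPRs by an auction, and learn ARs over many rounds. They leave open posted prices for consumers who arrive online, and consumers who can privately reduce several units.

This raises a basic question: how much must the distributor know about its consumers in order to compete with the *global* optimum? Online cost minimization often admits no constant competitive ratio, even for known distributions. The quadratic penalty adds a further difficulty. Errors that point in the same direction add up before they are squared, so mispricing a small fraction of a large population can dominate the optimal loss.

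We show that one sample per consumer gives a constant ratio for each fixed $p<1$. For known ARs, we also determine exactly what each further sample is worth. For example, if ARs are known and at most $1/2$, the optimal ratio is $3$ with one sample and $2+1/m$ with $m$ samples. Unless P = NP, no polynomial-time algorithm guarantees a constant below $2$ for arbitrarily many slots, even if it sees every current cost.

### Contributions

Throughout, consumers are independent and ARs are at most $p<1$.

- With perfect information and unboundedly many slots, the approximation threshold is $1/(1-p)$ unless P = NP (Theorems 1 and 3).
- We propose *Sample Substitution* (SUB), which treats all consumers simultaneously. It has a dimension-free additive guarantee for every nonnegative smooth convex penalty (Theorem 4).
- For the quadratic loss and known ARs, SUB has ratio $(1+p/m)/(1-p)$ (Theorem 5). It posts prices to consumers with one public profile, and is truthful in expectation for private multi-unit plans if assignments are binding (Theorem 6).
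- No online mechanism has a better ratio over all numbers of slots (Theorem 8). No simultaneous mechanism has a better ratio even with one slot and unit reductions (Theorem 9).
- With unknown ARs and $m$ complete past records, we determine the excess of the optimal ratio over $1/(1-p)$ within a factor of two (Theorems 7 and 8).

## Related Work

Li, Hu, and Li (2020) study learning under the quadratic loss without private costs. Kehne, Procaccia, and Wang (2022) give approximation schemes for a related one-dimensional problem with known parameters. Our perfect information results follow the pattern that Paccagnan and Gairing (2021) established for congestion games: convex relaxation and rounding, matched by a reduction that uses partition systems in the style of Feige (1998).

A prophet inequality compares an online decision maker with one who sees all inputs. For minimization, no constant ratio is possible in general (Esfandiari et al. 2017). Positive results use known distributions with additional structure (Livanos and Mehta 2024; Qin, Vardi, and Wierman 2024).

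Single-sample inequalities for maximization were introduced by Azar, Kleinberg, and Weinberg (2014) and made tight for one item by Rubinstein, Wang, and Weinberg (2020). The closest multi-dimensional results are a logarithmic ratio for covering (Gupta, Kehne, and Levin 2024) and a $(1-\varepsilon)$-approximation for packing with large budgets (Ghuge, Singla, and Wang 2025). Agrawal and Devanur (2015) give additive bounds for convex objectives under i.i.d. or random-order arrivals. Hsu et al. (2016) show that equilibrium prices generalize to fresh i.i.d. buyers, with bounds that depend on the number of goods. To our knowledge, no sample-based ratio was known for the loss studied here.

SUB uses three existing ideas. Placing a report among sampled replicas and charging VCG prices appears in Hartline, Kleinberg, and Malekian (2011). Stability through quadratic regularization is standard in learning theory (Bousquet and Elisseeff 2002). Identity (4) below is the covariance formula for a discrete divergence (Decreusefond and Halconruy 2019). The new step is to show that, with the right regularizer, the correlations between different consumers' errors are paid for entirely by a negative first-order term.

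## Mathematical Model

There are $n$ consumers, $d$ slots, and a shortage $D\in\mathbb R^d$. The *type* $\theta_i$ of consumer $i$ is a finite set of *plans* $(a,c)$, where $a\in\mathbb R^d$ is a reduction profile and $c\ge0$ is its cost. Every type contains the null plan $(0,0)$. Types are independent, with unknown distributions. Profiles are bounded, but the bound plays no role in our guarantees.

Consumer $i$ has AR $p_i\in(0,p]$, where $p<1$. If assigned $(a_i,c_i)$, it delivers $X_ia_i$ at cost $X_ic_i$. Here $X_i$ is Bernoulli with mean $p_i$ and is independent of everything else. The loss is $\|\sum_iX_ia_i-D\|^2+\sum_iX_ic_i$, where the market price has been absorbed by rescaling. For a fixed assignment, its expectation is

$$L=\Big\|\sum_ip_ia_i-D\Big\|^2+\sum_ip_i(1-p_i)\|a_i\|^2+\sum_ip_ic_i.\tag{1}$$

A consumer is *simple* if its only non-null plan has a public profile $a_i\neq0$ and a private CPR $c_i$. We write $c_i=\infty$ when this plan is unavailable. Simple consumers with $d=1$ and $a_i=1$ give the loss of Jain and Gujar (2020).

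The *prophet* sees all types and ARs, but not the $X_i$, and minimizes (1). Let $\mathrm{OPT}$ be its expected loss. A mechanism has *ratio* $\rho$ if its expected loss, averaged also over its samples, is at most $\rho\,\mathrm{OPT}$ on every instance.

### The Demand Response Mechanism

**Phase 1:**

- The distributor observes $D$ and $m$ independent samples of each consumer's type. These are independent of the current types.
- Consumers arrive in an order that the distributor does not control. Each reports its type and is irrevocably assigned a plan.

**Phase 2:**

- The $X_i$ are realized. Consumers are paid on delivery and are not fined for failure.

Such a mechanism is *online*. It is *simultaneous* if each assignment depends only on the public data, the samples, internal randomness, and that consumer's own report.

It is convenient to replace each plan $(a,c)$ of consumer $i$ by the *option*

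$$b=p_ia,\qquad w=p_ic+p_i(1-p_i)\|a\|^2.$$

Then

$$L=\Big\|\sum_ib_i-D\Big\|^2+\sum_iw_i,\qquad \|b_i\|^2\le\frac p{1-p}\,w_i.\tag{2}$$

### Challenges

- A few samples cannot estimate any individual distribution.
- The number of slots may exceed the total number of samples.
- Simultaneous offers cannot correct one another's errors.

## Perfect Information Setting

We first assume that all types and ARs are given.

**Theorem 1** *The minimum of (1) can be approximated within $1/(1-p)$ in deterministic polynomial time.*

**Proof:** Choose a lottery $x_i$ over each consumer's options to minimize the convex quadratic function
$$\Big\|\sum_i\mathbb E_{x_i}b-D\Big\|^2+\sum_i\mathbb E_{x_i}\big[w+\|b\|^2\big].$$
By (2), its minimum is at most $1/(1-p)$ times the optimal loss. Drawing independently from the lotteries gives expected loss at most this minimum, because a variance is at most the corresponding second moment. The method of conditional expectations removes the randomness. □

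The matching bound uses the hardness of Label Cover.

**Theorem 2** *(Raz 1998; Feige 1998) For every $\eta>0$ there are constants $d_U,d_V$ and finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a bipartite graph with sides $U,V$ and respective degrees $d_U,d_V$, with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. Distinguish instances where some labeling satisfies all edges from those where none satisfies more than an $\eta$ fraction.*

**Theorem 3** *Fix a rational $p\in(0,1)$ and $\varepsilon>0$. When $d$ is part of the input, approximating the minimum of (1) within $1/(1-p)-\varepsilon$ is NP-hard. This holds for simple consumers with zero costs, $0/1$ profiles, and all ARs equal to $p$.*

**Proof:** Fix a large integer $K$, take $\eta=K^{-5}$, and put $M=d_Ud_V^{|\Sigma'|-1}$. Write $N(v)$ for the neighbors of $v$. Create the following slots:

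- $K$ copies of $(v,h)$ for each $v\in V$ and each $h:\Sigma'\to N(v)$, with shortage $p$;
- $M$ copies of each $u\in U$, with shortage $0$;
- $M$ copies of a global slot, with shortage $p|U|$.

There is a consumer for each $(u,\ell)\in U\times\Sigma$. Its profile is $1$ on the copies of $u$, of the global slot, and of those $(v,h)$ with $u\in N(v)$ and $h(\pi_{uv}(\ell))=u$. Its squared norm is $(K+2)M$.

A selection gives each $u$ a list of $n_u$ labels. Let $\nu$ be the average of $n_u$, and let $Z_{vh}$ count the selected consumers that cover $(v,h)$. Then $\bar L=L/(KM|U|)$ equals
$$p(1-p)\Big(1+\frac2K\Big)\nu+p^2\Big[\mathbb E_{v,h}(Z_{vh}-1)^2+\frac{\mathbb E_un_u^2}K+\frac{|U|}K(\nu-1)^2\Big],$$
with uniform averages. A labeling that satisfies all edges gives $n_u=Z_{vh}=1$, and so $\bar L\le p(1-p+2/K)$.

Now suppose that no labeling satisfies more than an $\eta$ fraction. Draw $v$ uniformly, and draw two independent neighbors $u,u'$. Both are uniform in $U$. Let $\mathcal M$ be the event that their lists have intersecting projections at $v$. Let $n_v(u,j)$ count the labels in the list of $u$ that project to $j$.

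For fixed $v$, the sum $Z_{vh}=\sum_jn_v(h(j),j)$ has independent terms. Bounding the mean square by the variance gives
$$\mathbb E(Z_{vh}-1)^2\ge\tfrac12\,\mathbb E\sum_j\big(n_v(u,j)-n_v(u',j)\big)^2\ge\nu-\mathbb E[n_u\mathbf 1_{\mathcal M}].$$
The last step holds because the sum is at least $n_u+n_{u'}$ outside $\mathcal M$.

Label each $u$ randomly from its list. Label each $v$ by projecting an independent random label from the list of a random neighbor. Choose arbitrarily when a list is empty. This labeling shows that $\Pr[\mathcal M,\ n_u\le K,\ n_{u'}\le K^2]\le K^3\eta$. Hence
$$\mathbb E[n_u\mathbf 1_{\mathcal M}]\le\frac{\mathbb En_u^2}K+K\Pr[n_{u'}>K^2]+K^4\eta\le\frac{\mathbb En_u^2+\nu+1}K.$$
Substituting and then minimizing over $\nu$,
$$\bar L\ge p\Big(1-\frac1K\Big)\nu-\frac pK+\frac{p^2|U|}K(\nu-1)^2\ge p\Big(1-\frac2K\Big)-\frac K{4|U|}.$$
By taking disjoint copies of the graph, we may assume that this is at least $p(1-3/K)$. The gap $(1-3/K)/(1-p+2/K)$ tends to $1/(1-p)$. □

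## Imperfect Information Setting: Unknown CPRs

We analyze a more general market. Types are independent finite sets of options $(b,w)$ that contain $(0,0)$, with $b$ bounded and $w\ge0$. The loss is $\phi(\sum_ib_i)+\sum_iw_i$, where $\phi\ge0$ is convex and has a $2$-Lipschitz gradient. In particular,

$$\phi(s+y)\le\phi(s)+\langle\nabla\phi(s),y\rangle+\|y\|^2.\tag{3}$$

Examples are $\|s-D\|^2$ and the squared distance to any nonempty closed convex set.

### Sample Substitution (SUB) Algorithm

Arrange the samples in an array $\Theta$ with positions $j=(i,k)$, where $k\in[m]$. For a lottery $x_j$ over the options in position $j$, write
$$v_j=\frac1m\mathbb E_{x_j}b,\qquad g_j=\frac1m\mathbb E_{x_j}\big[w+\|b\|^2\big].$$
Define the convex objective
$$P_\Theta(x)=\phi\Big(\sum_jv_j\Big)+\sum_j\big(g_j+\|v_j\|^2\big).$$
Let $x(\Theta)$ be a minimizer, chosen by a fixed measurable rule.

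**Algorithm 1:** SUB

**Input:** Sample array $\Theta$, penalty $\phi$
**Output:** An option for each consumer

For each consumer $i$, independently:

1. Draw $k$ uniformly from $[m]$.
2. Form $\Theta'$ from the original array by putting the report of $i$ in position $(i,k)$.
3. Assign an option drawn from $x_{(i,k)}(\Theta')$.

SUB is simultaneous. For the quadratic penalty it solves one convex quadratic program per consumer, so it runs in polynomial time.

### Analysis of SUB

From now on, $v_j$ and $g_j$ are evaluated at $x(\Theta)$. Put $s=\sum_jv_j$ and $r=\frac12\nabla\phi(s)$. All these functions of $\Theta$ are bounded, since options have bounded vectors and $\min P_\Theta\le\phi(0)$.**Theorem 4** *The expected loss of SUB is at most*
$$\mathbb E\min_{(b_i,w_i)\in\theta_i}\Big[\phi\Big(\sum_ib_i\Big)+\sum_iw_i+\Big(1+\frac1m\Big)\sum_i\|b_i\|^2\Big].$$

The proof uses three lemmas. The first bounds the total influence of one position on all the others.

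**Lemma 1** *Suppose that $\Theta$ and $\Theta'$ differ only in position $j$, and let primes denote values at $\Theta'$. Then*
$$\sum_{l\ne j}\|v_l-v_l'\|^2\le\langle r-r',v_j-v_j'\rangle.$$

**Proof:** For $l\ne j$, the lotteries $x_l$ and $x_l'$ are feasible in both programs. The first-order optimality conditions give
$$2\langle r+v_l,v_l'-v_l\rangle+g_l'-g_l\ge0,\qquad 2\langle r'+v_l',v_l-v_l'\rangle+g_l-g_l'\ge0.$$
Adding them yields $\|v_l-v_l'\|^2\le-\langle r-r',v_l-v_l'\rangle$. Summed over $l\neq j$, the right side becomes
$$\langle r-r',v_j-v_j'\rangle-\langle r-r',s-s'\rangle.$$
Convexity of $\phi$ gives $\langle r-r',s-s'\rangle\ge0$. □

Let $\mathbb E_j$ denote averaging over position $j$, with the other positions fixed. The next lemma is the main step. It averages each term of $s$ over a different coordinate.

**Lemma 2** $\displaystyle\mathbb E\,\phi\Big(\sum_j\mathbb E_jv_j\Big)\le\mathbb E\phi(s)+\sum_j\mathbb E\|v_j\|^2.$

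**Proof:** Positions are independent. Hence the operators $\Delta_j=I-\mathbb E_j$ are commuting orthogonal projections for the inner product $\mathbb E\langle f,h\rangle$. If primes denote independent resampling of position $j$, then
$$\tfrac12\,\mathbb E\langle f-f',h-h'\rangle=\mathbb E\langle\Delta_jf,\Delta_jh\rangle=\mathbb E\langle f,\Delta_jh\rangle.$$
Define $\kappa_j=\mathbb E\langle r,\Delta_jv_j\rangle$. Taking expectations in Lemma 1 gives
$$0\le\sum_{l\ne j}\mathbb E\|\Delta_jv_l\|^2\le\kappa_j.$$
Since the projections commute and are self-adjoint,

$$\mathbb E\langle\Delta_jv_j,\Delta_lv_l\rangle=\mathbb E\langle\Delta_lv_j,\Delta_jv_l\rangle.\tag{4}$$

The right side is at most $\frac12\big(\mathbb E\|\Delta_lv_j\|^2+\mathbb E\|\Delta_jv_l\|^2\big)$. Put $\xi=\sum_j\Delta_jv_j$. Summing over ordered pairs $j\neq l$, we obtain
$$\mathbb E\|\xi\|^2\le\sum_j\mathbb E\|\Delta_jv_j\|^2+\sum_j\kappa_j\le\sum_j\mathbb E\|v_j\|^2+\sum_j\kappa_j.$$
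Finally, $\sum_j\mathbb E_jv_j=s-\xi$, and (3) gives
$$\mathbb E\phi(s-\xi)\le\mathbb E\phi(s)-2\sum_j\kappa_j+\mathbb E\|\xi\|^2.$$
The claim follows because every $\kappa_j$ is nonnegative. □

**Lemma 3** *The expected loss of SUB is at most $\mathbb E\min_xP_\Theta(x)$.*

**Proof:** Let $(B_i,W_i)$ be the option assigned to $i$. Given $\Theta$, these options are independent. The current type of $i$ is a fresh draw from the distribution of each position $(i,k)$. Therefore
$$\sum_i\mathbb E[B_i\mid\Theta]=\sum_j\mathbb E_jv_j,\qquad \sum_i\mathbb E\big[W_i+\|B_i\|^2\big]=\sum_j\mathbb Eg_j.$$
Applying (3) at the conditional mean and using conditional independence,
$$\mathbb E\Big[\phi\Big(\sum_iB_i\Big)\,\Big|\,\Theta\Big]\le\phi\Big(\sum_j\mathbb E_jv_j\Big)+\sum_i\mathbb E\big[\|B_i\|^2\mid\Theta\big].$$
Add $\sum_iW_i$, take expectations, and apply Lemma 2. □

**Proof of Theorem 4:** Each column $k$ of $\Theta$ is distributed as the current type profile. In that column, choose the options $(b_i^k,w_i^k)$ that minimize the bracket in the theorem. By convexity of $\phi$, this choice has
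$$P_\Theta\le\frac1m\sum_k\Big[\phi\Big(\sum_ib_i^k\Big)+\sum_iw_i^k+\Big(1+\frac1m\Big)\sum_i\|b_i^k\|^2\Big].$$
Take expectations and use Lemma 3. □

**Theorem 5** *For the loss (1) with known ARs at most $p$, SUB has ratio $(1+p/m)/(1-p)$.*

**Proof:** Evaluate the bracket of Theorem 4 at the prophet's assignment. By (2), it is at most the prophet's loss times
$$1+\Big(1+\frac1m\Big)\frac p{1-p}=\frac{1+p/m}{1-p}.\qquad\square$$

### Incentives

**Theorem 6** *Consider the loss (1) with known ARs.*

1. *For a simple consumer, SUB is implemented by a random take-it-or-leave-it price that is paid on delivery.*
2. *For general types, SUB has nonnegative payments, made on delivery, under which it is truthful and individually rational in expectation. Here consumers are assumed to carry out their assigned plans whenever $X_i=1$.*

**Proof:** Fix the samples and the position $j=(i,k)$. For a lottery $y$ over profiles, fix position $j$ at $y$ with costs $c=0$. Let $H(y)$ be $m$ times the minimum of $P$ over the other positions. This function does not depend on the report. SUB chooses a lottery over the reported plans that minimizes $H(y)+p_i\mathbb E_yc$.

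1. Here $y\in[0,1]$ is the probability of selection. The function $H$ is strictly convex because of the term $\|v_j\|^2$. Draw $\zeta$ uniformly from $(0,1)$, and let $s_\zeta$ be the aggregate $\sum_lv_l$ in the program that defines $H(\zeta)$. Freezing the other lotteries gives a differentiable upper bound on $H$ that touches it at $\zeta$. So $H$ has the same derivative there. Post the price
$$-\frac{H'(\zeta)}{p_i}=2\langle D-s_\zeta,a_i\rangle-\Big(1+\frac{2\zeta p_i}m\Big)\|a_i\|^2.$$
The consumer accepts exactly when $H'(\zeta)+p_ic_i\le0$. This says that $\zeta$ is at most the minimizer of $H(y)+p_ic_iy$, so the selection probability is the required one.

2. Let $\alpha$ be the probability that $y$ assigns a nonzero profile. If $\alpha>0$, pay $(H(0)-H(y))/(p_i\alpha)$ on delivery. The expected utility is $H(0)-H(y)-p_i\mathbb E_yc$, where $c$ is the true cost and infeasible plans cost $\infty$. A truthful report maximizes this expression. Since the null plan is always available, both the payment and the truthful utility are nonnegative. □

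A consumer who accepts a posted price gains nothing in that round by failing deliberately. For $m=1$, its offer does not depend on its own sample, so it cannot improve the offer by distorting that sample either. For $m\ge2$ we treat the samples as exogenous.

## Imperfect Information Setting: Unknown ARs

We now replace each sample by a *record*. A record of consumer $i$ is an independent copy of $\tilde\theta_i$, which equals $\theta_i$ if $X_i=1$ and contains only the null plan otherwise. For a simple consumer, it is the lowest price at which the consumer would have delivered on a past day. This is more information than bandit feedback provides.

**Theorem 7** *Run SUB on $m$ records per consumer, treating every AR as $1$. If the true ARs are at most $p$, its ratio for the loss (1) is at most $(1+(2-p)/m)/(1-p)$. The conclusions of Theorem 6 continue to hold.*

**Proof:** If $X_i=1$, the consumer's report is $\tilde\theta_i$. If $X_i=0$, it delivers nothing, just as it would after reporting $\tilde\theta_i$. Thus the realized loss is that of SUB in the market with types $\tilde\theta_i$ and options $(b,w)=(a,c)$, and Lemma 3 applies.

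Let $(a_i^k,c_i^k)$ be the prophet's assignment for the types underlying column $k$, and put $Q_k=\sum_ip_i(1-p_i)\|a_i^k\|^2$. In position $(i,k)$, choose this plan if that day's $X_i$ was $1$, and the null plan otherwise. Average over these Bernoulli variables and use convexity. The expected objective is at most
$$\frac1m\sum_k\Big[\Big\|\sum_ip_ia_i^k-D\Big\|^2+\frac{Q_k}m+\sum_ip_ic_i^k+\Big(1+\frac1m\Big)\frac{Q_k}{1-p}\Big].$$
Comparison with (1) gives the ratio. For the incentives, use the payments of Theorem 6 with $p_i=1$. This multiplies all of a consumer's expected utilities by its true AR. □

## Lower Bounds

The bounds in this section hold without incentive or computational constraints. Put $\gamma=1$ for samples of types and $\gamma=p$ for records, and define
$$\rho_\gamma=\frac{1+p/(\gamma m)}{1-p}.$$

Fix $0<\varepsilon<1/10$. Draw $q$ from $[\varepsilon,\varepsilon+\varepsilon^2]$ with density proportional to $\sin^2(\pi(q-\varepsilon)/\varepsilon^2)$. A *block* consists of $N$ simple consumers with AR $p$. Given $q$, each is independently *free* (cost $0$) with probability $q$, and is otherwise unavailable. Let $W$ count the consumers who are free and have $X_i=1$.

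For fixed $q$ the types are independent. A ratio that holds for every value of $q$ also holds after averaging over $q$.

**Lemma 4** *Let $G$ depend only on the block's data and on independent randomness. For fixed $\varepsilon,p,m$ and $N\to\infty$,*
$$\mathbb E(W-G)^2\ge\Lambda:=Np\varepsilon(1-2\varepsilon)\Big(1+\frac p{\gamma m}-o(1)\Big),$$
*where the $o(1)$ term does not depend on $G$.*

**Proof:** Given $q$, the variable $W$ is binomial with parameters $N$ and $pq$, and is independent of $G$. With $\hat q=G/(Np)$,

$$\mathbb E(W-G)^2=\mathbb E\big[Npq(1-pq)+N^2p^2(q-\hat q)^2\big].\tag{5}$$

The first term is at least $Np\varepsilon(1-2\varepsilon)$. The data consist of $mN$ Bernoulli variables with mean $\gamma q$. Each has Fisher information
$$\frac{\gamma}{q(1-\gamma q)}\le I:=\frac{\gamma}{\varepsilon(1-2\varepsilon)}.$$
The prior density is smooth, vanishes at its endpoints, and has finite Fisher information $J$. Under these conditions the van Trees inequality (Gill and Levit 1995) states that $\mathbb E(q-\hat q)^2\ge1/(mNI+J)$. Substitute this into (5). □

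**Theorem 8** *No online mechanism has a ratio below $\rho_\gamma$ for all $n$ and $d$. This holds for simple consumers with nonnegative profiles and all ARs equal to $p$, even if each delivery is observed immediately.*

**Proof:** Fix a large integer $K$, and put $\delta=1/K$, $T=K^3$ and $\mu=N\,\mathbb Eq$. The slots are $0,1,\dots,T$, with unit vectors $e_0,\dots,e_T$. Each slot $t\ge1$ has:

- $NK$ *early* consumers with profile $\delta e_t$ and cost $0$;
- an independent block of $N$ *late* consumers with profile $e_t+\delta e_0$.

All early consumers arrive first. The shortages are $D_t=pN$ for $t\ge1$ and $D_0=\delta pT\mu$.

If block $t$ has $Z_t$ free consumers, the prophet can select all of them, together with $K(N-Z_t)$ early consumers. The mean delivery in slot $t$ is then exactly $D_t$. Averaging over the independent blocks,
$$\mathrm{OPT}/T\le p(1-p)\mu(1+\delta^2)+\delta N+\delta^2N^2.$$

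For an online mechanism, let $G_t\in[-N,N]$ be the shortage that remains in slot $t$ after the early deliveries. It satisfies the hypothesis of Lemma 4. Let $A_t\le W_t$ be the number of late deliveries from block $t$. Since $W_t-G_t\le2N$,
$$(A_t-G_t)^2\ge(W_t-G_t)^2-4N(W_t-A_t).$$
With $Y=\sum_tA_t-pT\mu$, the loss in slot $0$ is
$$\delta^2Y^2\ge-4NY-4N^2/\delta^2.$$
When we add these inequalities, the $A_t$ cancel. As $\mathbb EW_t=p\mu$, the expected loss is at least $T\Lambda-4N^2K^2$.

Letting $K\to\infty$, the ratio is at least $\Lambda/(p(1-p)\mu)$. Use $\mu\le N\varepsilon(1+\varepsilon)$, let $N\to\infty$, and then let $\varepsilon\to0$. □

**Theorem 9** *No simultaneous mechanism has a ratio below $\rho_\gamma$ for all $n$, even when $d=1$ and all consumers are simple with $a_i=1$ and $p_i=p$.*

**Proof:** Take one block, and let $D=pM$ with $M=\lfloor(1-\varepsilon)\varepsilon N\rfloor$. At least $M$ consumers are free, except with probability exponentially small in $N$. Hence $\mathrm{OPT}\le p(1-p)\varepsilon N+o(1)$.

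Given its data and randomness, the mechanism fixes a set of $yN$ consumers whom it selects if they are free. Given also $q$, its expected loss is
$$\ell=(yNpq-D)^2+yNpq(1-pq).$$
Let $\hat q$ be the point of $[\varepsilon,\varepsilon+\varepsilon^2]$ nearest to $D/(yNp)$, or any point of this interval if $y=0$. We claim that, for large $N$,
$$\ell\ge(1-5\varepsilon)^2\big[N^2p^2(q-\hat q)^2+Npq(1-pq)\big].$$
This is immediate if $y\ge1-5\varepsilon$. Otherwise $D-yNpq\ge3\varepsilon^2Np-1$, while the bracket is at most $\varepsilon^4N^2p^2+N$.

By (5) and Lemma 4, $\mathbb E\ell\ge(1-5\varepsilon)^2\Lambda$. Let $N\to\infty$ and then $\varepsilon\to0$. □

Theorems 5, 8 and 9 together give the main result.

**Corollary 1** *For the loss (1) with independent consumers, known ARs at most $p$, and $m$ samples per consumer, the optimal ratio of online mechanisms is exactly $(1+p/m)/(1-p)$. For simultaneous mechanisms, this is the optimal ratio for every fixed $d\ge1$.*

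## Conclusion and Future Work

The variance caused by unreliable consumers makes the demand response loss approximable, and it pays for both rounding and sampling errors. For known ARs, we determined the exact trade-off between the number of samples and the competitive ratio. Simultaneous offers attain it, and its limit coincides with the threshold for polynomial-time approximation.

For unknown ARs, an additive gap of $1/m$ remains between our bounds. Our guarantees also require independent consumers and complete samples or records. Natural next steps are to allow failures that are correlated through the weather, to learn from accepted offers alone, and to make offers independent of a consumer's own samples when $m\ge2$.
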